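# A One-Sigmoid Proof of the Gradient Theorem for the Heavy-Tailed Activation Function

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth approximations of the Heaviside function allow binary representations to be learned by gradient descent. Park et al. (2026) introduced one such approximation, the *Heavy-Tailed Activation Function (HTAF)*. Their main theorem says that its slope at zero and the decay rate of its gradient can be set independently. In this paper, we simplify the proof by writing the gradient of HTAF as a product of two values of the sigmoid derivative. All three parts of the theorem then follow from one formula for that derivative, with explicit constants. The tail formula, printed as an equality in the original paper, is proved as an asymptotic equivalence, and we show that exact equality is impossible. As an application, we determine up to an absolute constant the largest gradient that HTAF can have at a given input when its slope at zero is fixed.

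## 1 Introduction

Networks with the Heaviside activation store each hidden value in one bit, but the activation supplies no useful gradient. A common remedy is to train with the Scaled Sigmoid $x\mapsto\sigma(\beta_0x)$. Its single parameter fixes both the slope $\beta_0/4$ at zero and the decay $e^{-\beta_0|x|}$ of the gradient, so a sharper step forces faster saturation.

Park et al. [1] separated these two effects with HTAF, the function $x\mapsto\sigma(\alpha_1\tanh(\alpha_0x))$. Their main result [1, Theorem 3.3] has three parts. The gradient decays like $e^{-2\alpha_0|x|}$, the slope at zero is $\alpha_0\alpha_1/4$, and HTAF can match the slope of any Scaled Sigmoid while having exponentially larger gradients in the tails. Their proof uses the derivatives of both the sigmoid and the hyperbolic tangent, and it needs a tail estimate for each.

In this paper, we reduce all three parts to the sigmoid alone. The key observation is that HTAF is itself a Scaled Sigmoid, of scale $2\alpha_0$, followed by a smooth map with positive derivative on $[0,1]$. Such a map rescales the slope at zero but cannot change the decay rate. Hence the one tail estimate needed for the baseline also serves for HTAF.

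Our contributions are as follows.

1. We prove all three parts of the theorem, for all positive parameters, from one derivative formula. The original argument is already short, so the saving is modest: one derivative and one tail estimate replace two of each.
2. The same proof gives the tail constant and the exact range of parameters for which the comparison with Scaled Sigmoid holds.
3. We deduce two-sided gradient bounds that hold at every input, uniformly in the parameters.

## 2 Related works

**HTAF.** The function and the theorem are due to Park et al. [1], and their Appendix A.3 contains the only earlier proof that we know. Like them, we use the chain rule and the convergence of the outer factor in the tails. Our choice of parameters in part (c) is the endpoint of the range that they give.

**Capping by the hyperbolic tangent.** Bello et al. [2] clipped logits with a hyperbolic tangent, and the map $z\mapsto c\tanh(z/c)$ is called soft-capping in [3]. Ven and Lederer [4] studied the same rescaling as a remedy for vanishing gradients. HTAF is obtained by capping the logit $\alpha_0\alpha_1x$ at $c=\alpha_1$ before applying the sigmoid.

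**Transformed distribution functions.** The identity $\tanh t=2\sigma(2t)-1$ is textbook material; see, for example, [5, Section 5.1.4]. Composing a distribution function with a map of $[0,1]$, and reading off the tails from the resulting product of densities, is a familiar idea in statistics; see Ferreira and Steel [6]. We apply these two known ideas to HTAF. Our proofs do not assume any result from the cited works.

## 3 Gradient of the Heavy-Tailed Activation Function and its application

### 3.1 Notation

Following [1], let

$$
\sigma(t):=\frac{1}{1+e^{-t}},\qquad \psi(t):=\tanh t=\frac{1-e^{-2t}}{1+e^{-2t}}=2\sigma(2t)-1 .
$$

For $\alpha_0,\alpha_1,\beta_0>0$, write

$$
H(x)=\mathrm{HTAF}(x|\alpha_0,\alpha_1):=\sigma(\alpha_1\psi(\alpha_0x)),\qquad \sigma_{\beta_0}(x):=\sigma(\beta_0x).
$$

We write $f(x)\sim g(x)$ if $f(x)/g(x)\to1$ as $|x|\to\infty$, with the parameters fixed.

### 3.2 Gradient of HTAF

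The following is the main theorem of [1], with its constants made explicit.

**Theorem 3.1.** *Let $\alpha_0,\alpha_1>0$.*

*(a) The gradient satisfies*

$$
H'(x)\sim C(\alpha_0,\alpha_1)\,e^{-2\alpha_0|x|},\qquad C(\alpha_0,\alpha_1):=4\alpha_0\alpha_1\sigma'(\alpha_1)>0 .
$$

*(b) The slope at zero is $H'(0)=\alpha_0\alpha_1/4$.*

*(c) Given any $\beta_0>0$ and $\gamma\in(0,1)$, take $\alpha_0=(1-\gamma)\beta_0/2$ and $\alpha_1=2/(1-\gamma)$. Then*

$$
H'(0)=\sigma_{\beta_0}'(0)\qquad\text{and}\qquad
\lim_{|x|\to\infty}e^{-\gamma\beta_0|x|}\,\frac{H'(x)}{\sigma_{\beta_0}'(x)}=4\sigma'(\alpha_1)>0 .
$$

The proof is in Appendix A.1. It consists of reading the identity

$$
H'(x)=4\alpha_0\alpha_1\;\sigma'\big(\alpha_1\psi(\alpha_0x)\big)\;\sigma'(2\alpha_0x) \tag{1}
$$

at zero and at infinity. The argument of the first $\sigma'$ stays bounded, so all of the decay comes from the second.

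**Relation to the printed statement.** In part (c), [1] uses the two letters $\gamma$ and $r$ for the same number, and we write $\gamma$ throughout. In part (a), [1] writes an equality "for large $|x|$". The next proposition shows that this must be read asymptotically, as we have done. It is proved in Appendix A.2 and is not used in the proof of the theorem.

**Proposition 3.2.** *There are no $\alpha_0,\alpha_1>0$ and $C\in\mathbb R$ such that $H'(x)=Ce^{-2\alpha_0|x|}$ for all sufficiently large $|x|$.*

**Relation to the original proof.** Table 1 lists what each argument needs. The derivative of $\psi$ and its tail estimate are replaced by the algebraic identity $\psi(t)=2\sigma(2t)-1$.

**Table 1: Ingredients of the two proofs besides the chain rule.**

| | Park et al. [1] | This paper |
|---|---|---|
| Derivative formulas | $\sigma'=\sigma(1-\sigma)$ and $\psi'=1-\psi^2$ | $\sigma'$ only |
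| Tail estimates | $1-\psi^2$ in (a), and implicitly $\sigma'$ in (c) | $\sigma'$ only |
| Other facts | the outer factor converges | the outer factor converges; $\psi(t)=2\sigma(2t)-1$ |

The proof also identifies all parameters that work in (c). By (b), the slopes agree exactly when $\alpha_0\alpha_1=\beta_0$. In that case, (3) below shows that the limit in (c) is infinite, positive and finite, or zero according as $\alpha_0$ is less than, equal to, or greater than $(1-\gamma)\beta_0/2$. Thus the sufficient condition $\alpha_0\le(1-\gamma)\beta_0/2$ of [1] is also necessary.

### 3.3 Application

Theorem 3.1 concerns large inputs with the parameters fixed. To choose the parameters, one also wants to know the gradient at a fixed input. Identity (1) gives this too.

**Proposition 3.3.**

*(a) For all $\alpha_0,\alpha_1>0$ and all $x\in\mathbb R$,*

$$
\frac14\;\le\;\frac{H'(x)}{\alpha_0\alpha_1\exp\big(-\alpha_1\psi(\alpha_0|x|)-2\alpha_0|x|\big)}\;\le\;4 .
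$$

*(b) For all $\beta_0>0$ and $x\ne0$,*

$$
\frac{\beta_0}{4}\,e^{-\sqrt{8\beta_0|x|}}\;\le\;\sup_{\alpha_0\alpha_1=\beta_0}H'(x)\;\le\;4e^2\beta_0\,e^{-\sqrt{8\beta_0|x|}} .
$$

*The lower bound holds already for $\alpha_0=\sqrt{\beta_0/(2|x|)}$ and $\alpha_1=\sqrt{2\beta_0|x|}$.*

The proof is in Appendix A.3. The proposition quantifies a trade-off. At a fixed slope, decreasing $\alpha_0$ improves the decay rate, but it shrinks the tail constant $4\beta_0\sigma'(\beta_0/\alpha_0)$ exponentially in $1/\alpha_0$. This is consistent with the advice in [1] to avoid very small $\alpha_0$.

## 4 Conclusion

We derived the gradient theorem for HTAF from a single formula for the sigmoid derivative. The argument treats HTAF and Scaled Sigmoid together, and it gives explicit constants and bounds at every input. These results concern one activation. They do not describe gradients through many layers or the stability of training.

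## A Proofs

### A.1 Proof of Theorem 3.1

Differentiating $\sigma$ gives

$$
\sigma'(t)=\frac{1}{e^{t}+2+e^{-t}} . \tag{2}
$$

So $\sigma'$ is even, positive and continuous, with $\sigma'(0)=1/4$ and $\sigma'(t)\sim e^{-|t|}$. Since $\psi(\alpha_0x)=2\sigma(2\alpha_0x)-1$, the chain rule gives (1):

$$
H'(x)=4\alpha_0\alpha_1\;\sigma'\big(\alpha_1\psi(\alpha_0x)\big)\;\sigma'(2\alpha_0x).
$$

**Proof of (a).** As $x\to\pm\infty$, the first $\sigma'$ factor tends to $\sigma'(\pm\alpha_1)=\sigma'(\alpha_1)>0$, and the second is asymptotic to $e^{-2\alpha_0|x|}$. ∎

**Proof of (b).** At $x=0$, both $\sigma'$ factors equal $1/4$. ∎

**Proof of (c).** The function $\sigma_{\beta_0}'(x)=\beta_0\sigma'(\beta_0x)$ equals $\beta_0/4$ at zero and is asymptotic to $\beta_0e^{-\beta_0|x|}$. Whenever $\alpha_0\alpha_1=\beta_0$, the slopes therefore agree by (b), and (a) gives

$$
\frac{H'(x)}{\sigma_{\beta_0}'(x)}\sim4\sigma'(\alpha_1)\,e^{(\beta_0-2\alpha_0)|x|}. \tag{3}
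$$

The stated parameters satisfy $\alpha_0\alpha_1=\beta_0$ and $\beta_0-2\alpha_0=\gamma\beta_0$. ∎

### A.2 Proof of Proposition 3.2

Both $H'(x)$ and $Ce^{-2\alpha_0x}$ are real analytic on $\mathbb R$. If they agreed for all large positive $x$, they would agree everywhere. But $H'$ is positive and even by (1) and (2), whereas $Ce^{-2\alpha_0x}$ is even only when $C=0$. ∎

### A.3 Proof of Proposition 3.3

**Proof of (a).** The denominator in (2) lies between $e^{|t|}$ and $4e^{|t|}$, so $\frac14e^{-|t|}\le\sigma'(t)\le e^{-|t|}$. Apply this to both $\sigma'$ factors in (1), using $|\psi(\alpha_0x)|=\psi(\alpha_0|x|)$. ∎

**Proof of (b).** Suppose that $\alpha_0\alpha_1=\beta_0$, and put $u=\alpha_0|x|$ and $E=\alpha_1\psi(u)+2u$. By (a),

$$
\tfrac14\beta_0e^{-E}\le H'(x)\le4\beta_0e^{-E}.
$$

For the stated parameters, $\alpha_1=2u=\sqrt{2\beta_0|x|}$. Since $\psi\le1$, we get $E\le\sqrt{8\beta_0|x|}$, which proves the lower bound.

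For arbitrary parameters, $e^{2u}\ge1+2u$ gives $\psi(u)=1-2/(e^{2u}+1)\ge u/(1+u)$. Since $\alpha_1u=\beta_0|x|$, the inequality of arithmetic and geometric means yields

$$
E\;\ge\;\frac{\beta_0|x|}{1+u}+2(1+u)-2\;\ge\;\sqrt{8\beta_0|x|}-2,
$$

which proves the upper bound. ∎
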